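# Connectivity in a Noise Reduction Model: Where Percolation Ends and Shrinking Begins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the connected components of the version space in the noise reduction model of van Mourik, Wong and Bollé, with Gaussian noise vectors and in the limit of many detectors. For high tolerance $k$, the replica theory predicts a transition resembling percolation just below the critical population $\alpha_c$. We prove that the resemblance cannot be strengthened to a statement about connectivity. As $k\to\infty$, all extended components disappear at a population of order $\alpha_c/\ln k$, which we locate within a factor of 9. The components then shrink according to an exact law: at population $a\alpha_c$ with $0<a<1$, the largest angular diameter is asymptotic to $\sqrt{2\pi}(1/a-1)/k$. In the same limit, the Wills functional gives the threshold at which each finite shape of size $1/k$ leaves the version space. For $k\to0$, in contrast, a path between opposite solutions survives to within $O(k^2)$ of $\alpha_c$.

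---

The solution spaces of random constraint problems are usually described through the overlap of typical solutions. For a search that moves in small steps, a different question matters: how far can one travel without violating a constraint? Typical solutions do not answer it, because long paths may lie in a subset of negligible volume. Such rare extended clusters are known to exist in binary perceptrons at low density [1].

In this paper we consider this question for the noise reduction (NR) model of Ref. [2]. There are $N$ detectors and $p=\lfloor\alpha N\rfloor$ noise sources, and $\alpha$ is called the population. Source $\mu$ is described by a vector $g_\mu\in\mathbb R^N$. We assume throughout that these vectors are independent standard Gaussians, and write $G$ for the matrix with rows $g_\mu$. A filter is a unit vector $x$, and it is a solution if every noise output $g_\mu\cdot x$ is within the tolerance $k$. The *version space* is therefore
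$$V=\{x\in K:|x|=1\},\qquad K=\{x\in\mathbb R^N:\|Gx\|_\infty\le k\}.$$
Let $Z$ be a standard normal variable, and put
$$H(k)=\Pr(Z>k),\qquad P=P(k)=2H(k),\qquad A=\alpha P .$$
We call $A$ the *load*. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $k$ and $\alpha$. Limits in $k$ are taken afterwards. The critical population $\alpha_c$ is the supremum of those $\alpha$ for which $V\ne\emptyset$ w.h.p.

For large $k$, the one-step replica calculation of Ref. [2] gives $\alpha_c\simeq\ln k/P$, with a jump of the overlap at $(1-0.33/\ln k)\alpha_c$. Its authors compare this jump to percolation, and describe the regime of small $k$ as volume reduction. For one-sided constraints, the corresponding asymptotics of $\alpha_c$ was proved by Montanari, Zhong and Zhou [3], who also showed that linear programming finds solutions up to load $1+o(1)$. More recent theorems give the positive-temperature free energy [4] and the reach of Lipschitz algorithms [5] in spherical perceptrons. These results do not bound the connected components of $V$. Connectivity in continuous constraint problems has been studied by physics methods, through geodesics between sampled solutions [6] and through the Euler characteristic [7].

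We take the word percolation literally. Let $d$ be the angle between unit vectors. A *cluster* is a connected component of $V$. Since $V$ is compact and semialgebraic, there are finitely many clusters, and each is compact and path connected. Let $D$ be the largest $d$-diameter of a cluster. We say that $V$ *percolates* if $D=\pi$, that is, if some solution is joined to its negative inside $V$. Let $\alpha_{\rm perc}$ be the supremum of those $\alpha$ for which this happens w.h.p.

**Theorem 1 (end of percolation).**

(a) For every $k>0$ and $A<1$, $V$ percolates w.h.p.

(b) For $k\le0.4$ and $\alpha<1+4k/\sqrt{2\pi}$, $V$ percolates w.h.p. Moreover $\alpha_c-\alpha_{\rm perc}=O(k^2)$ as $k\to0$.

(c) For all sufficiently large $k$ and all $A\ge9$, w.h.p. every cluster has diameter less than $56\ln k/k$.

**Theorem 2 (shrinking law).** For every $\epsilon\in(0,1)$ there are $A_0$ and $k_0$ such that the following hold w.h.p. whenever $A\ge A_0$ and $k\ge k_0$.

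(a) Either $V=\emptyset$, or $A(1+kD/\sqrt{2\pi})<(1+\epsilon)\ln k$.

(b) If $A\le(1-\epsilon)\ln k$, then $V\neq\emptyset$ and $A(1+kD/\sqrt{2\pi})\ge(1-\epsilon)\ln k$.

For large $k$ it follows that
$$1\le\alpha_{\rm perc}P\le9,\qquad \alpha_cP=(1+o(1))\ln k .$$
At $\alpha=a\alpha_c$ with fixed $0<a<1$, we get $kD\to\sqrt{2\pi}(1/a-1)$. Thus the extended clusters are gone long before the overlap is predicted to jump. This does not contradict the replica calculation of Ref. [2], but it limits its geometric interpretation.

The constant in Theorem 2 is a case of a general rule. For a nonempty finite set $X\subset\mathbb R^r$ and a standard Gaussian vector $g$, let
$$W(X)=\mathbb E\max_{x\in X}e^{g\cdot x-|x|^2/2}.$$
Up to a choice of scale, this is the Gaussian form of the Wills functional [8]. For fine subdivisions of a segment of length $\ell$ it tends to $1+\ell/\sqrt{2\pi}$. An *$\epsilon$-copy* of $X$ is a family of unit vectors $(y_x)_{x\in X}$ with $\big|k\,d(y_x,y_{x'})-|x-x'|\big|\le\epsilon$ for all $x,x'$.

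**Theorem 3 (shapes).** Fix $X$ and $a>0$, and let $A=a\ln k$. If $aW(X)<1$, then for every $\epsilon>0$ and all large $k$, $V$ contains an $\epsilon$-copy of $X$ w.h.p. If $aW(X)>1$, there is $\epsilon>0$ such that, for all large $k$, it contains none w.h.p.

The classical way to bound all clusters is to exclude one distance between two solutions [9]. Two points have $W\le2$, so by Theorem 3 no distance of order $1/k$ is excluded at $a<1/2$. To reach a bounded load we exclude a Cantor set of about $\ln k$ solutions. Forbidden trees of solutions were developed by Huang and Sellke [10] and applied to perceptrons in Ref. [5]. There the tree is generated by a stable algorithm. Here it is extracted from an arbitrary continuous path, whose length and roughness are uncontrolled.

Theorem 1(a) adapts the linear programming construction of Ref. [3]. The asymptotics of $\alpha_c$ alone is the symmetric counterpart of their theorem, and we do not claim it as new.

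We write $Q=[-k,k]^p$. For a compact set $T$ of unit vectors,
$$b_k(T)=\Pr\Big(\max_{z\in T}|g\cdot z|>k\Big)$$
is the probability that one constraint removes a point of $T$. The proofs are given in 4 steps.

***1. The percolating phase:*** We use Gordon's comparison [11] in the form of Ref. [12]. For compact sets $\mathcal U,\mathcal L$, a continuous function $\psi$, and independent standard Gaussian vectors $g,g'$, let
$$\Phi=\min_{v\in\mathcal U}\max_{\lambda\in\mathcal L}\,[\lambda\cdot Gv+\psi(v,\lambda)],$$
$$\Phi'=\min_{v\in\mathcal U}\max_{\lambda\in\mathcal L}\,[\,|v|\,g\cdot\lambda+|\lambda|\,g'\cdot v+\psi(v,\lambda)].$$
Then $\Pr(\Phi<c)\le2\Pr(\Phi'\le c)$ for all $c$. If both sets are convex and $\psi$ is convex-concave, then also $\Pr(\Phi>c)\le2\Pr(\Phi'\ge c)$.

Define
$$f(\sigma)=\sigma^2-\alpha\,\mathbb E(\sigma|Z|-k)_+^2,\qquad M(R)=\Big(\max_{0\le\sigma\le R}f(\sigma)\Big)^{1/2}.$$
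Gaussian integration by parts gives
$$f'(\sigma)=2\sigma\,[1-\alpha\Pr(\sigma|Z|>k)].\tag{1}$$
In particular $f>0$ near $0$. Since also $f(\sigma)<\sigma^2$ for $\sigma>0$, we have $0<M(R)<R$.

**Lemma 1.** For a deterministic unit vector $e$ and fixed $R>0$, the maximum of $e\cdot x$ over $x\in K$, $|x|\le R$, tends to $M(R)$ in probability.

*Proof.* Fix $t\in(0,R)$. As $K$ is convex and contains $0$, the maximum is at least $t$ exactly when
$$\Phi=\min\{\operatorname{dist}(tGe+Gv,Q):v\perp e,\ |v|^2\le R^2-t^2\}$$
vanishes. We condition on $Ge$ and use $\operatorname{dist}(w,Q)=\max_{|\lambda|\le1}(\lambda\cdot w-k\|\lambda\|_1)$. Both comparison inequalities apply, with
$$\Phi'=\min_{0\le\rho\le\sqrt{R^2-t^2}}\big(\operatorname{dist}(tGe+\rho g,Q)-\rho|g'|\big)_+ .$$
Put $\sigma^2=t^2+\rho^2$. By the law of large numbers, the expression in parentheses divided by $\sqrt N$ tends to $\sqrt{\sigma^2-f(\sigma)}-\rho$. The convergence is uniform in $\rho$, since the Lipschitz constants stay bounded w.h.p. The limit has the sign of $t^2-f(\sigma)$.

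If $t<M(R)$, a maximizer of $f$ on $[0,R]$ satisfies $\sigma^2>f(\sigma)>t^2$. Then $\Phi'=0$ w.h.p., and hence $\Phi=0$ w.h.p. If $t>M(R)$, then $\Phi'\ge c\sqrt N$ w.h.p. for some $c>0$, and hence $\Phi>0$ w.h.p. ∎

Paths are built as follows. Let $e(\varphi)$, $0\le\varphi\le\pi$, be half of a great circle. Suppose there are constants $t'<t$ and $R$ such that, for each fixed $\varphi$, w.h.p.

(i) some $y\in K$ has $|y|\le R$ and $e(\varphi)\cdot y\ge t$;

(ii) every $x\in K$ with $|x|\le1$ has $e(\varphi)\cdot x\le t'$.

Choose $n$ with $\pi R/n<t-t'$. For $0\le j<n$ take $y_j$ from (i) at $\varphi_j=j\pi/n$, and put $y_n=-y_0$, which satisfies (i) at $\varphi=\pi$. Every point $y$ of the segment $[y_j,y_{j+1}]$ lies in $K$ and has $e(\varphi_j)\cdot y\ge t-\pi R/n>t'$. By (ii), $|y|>1$, so $y/|y|\in V$. The normalized polygon joins two opposite solutions, and $V$ percolates w.h.p.

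*a) Arbitrary tolerance:* If $A<1$, choose $R>1$ with $\alpha\Pr(R|Z|>k)<1$. By (1), $M(R)>M(1)$. Lemma 1 gives (i) and (ii) on any deterministic half circle, with $M(1)<t'<t<M(R)$. This proves Theorem 1(a).

*b) Low tolerance:* Here we choose the half circle using $G$. Let $c=\mathbb E|Z|=\sqrt{2/\pi}$. Since $V$ decreases with $\alpha$, we may assume $\alpha=1+\nu$ with $0<\nu<2kc$. For $k\le0.4$ this implies $\nu<3/4$. At $\sigma=\alpha kc/\nu$,
$$f(\sigma)\ge\sigma^2-\alpha\mathbb E(\sigma|Z|-k)^2=\frac{k^2c^2}{\nu}(1+\nu)\Big[1-\Big(\frac\pi2-1\Big)\nu\Big]\ge\frac{k^2c^2}{\nu}.\tag{2}$$

Write $G=U\Sigma$ with $\Sigma=(G^TG)^{1/2}$. The matrix $U$ is a uniformly random orthonormal frame, independent of $\Sigma$. Hence $K=\Sigma^{-1}K_0$, where $K_0=\{z:\|Uz\|_\infty\le k\}$ is independent of $\Sigma$ and has a rotation invariant law. Put $h(e)=\max_{x\in K}e\cdot x$. It follows that $h(e)/|\Sigma^{-1}e|$ has the same law for every unit vector $e$ that depends only on $\Sigma$.

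For deterministic $e$, the variable $|\Sigma^{-1}e|^{-2}$ is $\chi^2$ with $p-N+1$ degrees of freedom. Lemma 1 and (2) then show that this common ratio is at least $(kc-o(1))\sqrt N$ w.h.p.

The two smallest eigenvalues of $\Sigma$ are both $(\sqrt\alpha-1+o(1))\sqrt N$ w.h.p. [13]. In particular, $K$ lies in a ball of constant radius. Take $e(\varphi)$ in the plane of the two corresponding eigenvectors. Then w.h.p.
$$h(e(\varphi))\ge\frac{kc}{\sqrt\alpha-1}-o(1)\ge\frac{2kc}{\nu}-o(1).$$
So (i) and (ii) hold with $t'=1<t<2kc/\nu$, and $V$ percolates w.h.p.

For the upper bound on $\alpha_c$ we follow Stojnic [14] and take $\mathcal U$ to be the unit sphere. This compares $\min_{|x|=1}\operatorname{dist}(Gx,Q)$ with $(\operatorname{dist}(g,Q)-|g'|)_+$, and gives the replica symmetric bound
$$\alpha_c\le\frac1{\mathbb E(|Z|-k)_+^2}=1+\frac{4k}{\sqrt{2\pi}}+O(k^2).$$
This proves Theorem 1(b).

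***2. Excluded configurations:*** A set of small volume need not be empty, so a first moment of the volume cannot exclude solutions. We count subspaces that pass near the solutions instead.

Fix $\theta,\beta>0$ and $k>\theta$, and put
$$\eta=\frac\theta k,\qquad\delta=\frac\beta k,\qquad k'=\frac{k+\delta}{\sqrt{1-\eta^2}},\qquad\kappa_k=\frac{P(k')}{P(k)}\big(1-e^{-\beta^2/4\theta^2}\big).$$
As $k\to\infty$, we have $k'=k+(\beta+\theta^2/2)/k+O(k^{-3})$, and therefore
$$\kappa_k\to\kappa=e^{-\beta-\theta^2/2}\big(1-e^{-\beta^2/4\theta^2}\big).$$
Taking $\theta=\beta^2$ with $\beta$ small makes $\kappa$ arbitrarily close to $1$.

Fix also $m\ge1$ and $w>0$. For each $i=2,\dots,m$, fix a parent $i'<i$ and a length $r_i\ge0$. Call a tuple of unit vectors $(y_1,\dots,y_m)$ *costly* if

- $k\,d(y_i,y_{i'})\le r_i$ for all $i\ge2$, and
- $b_{k'}(\{z_1,\dots,z_m\})\ge wP(k')$ for all unit vectors $z_i$ with $d(z_i,y_i)\le\arcsin\eta$.

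**Lemma 2.** W.h.p. $V$ contains no costly tuple, provided that
$$\kappa_kAw>\ln\Big(1+\frac{2k}\theta\Big)+\sum_{i=2}^m\ln\Big(3+\frac{2r_i}\theta\Big)+\frac m2\ln2.\tag{3}$$

*Proof.* A ball of radius $R$ in $\mathbb R^N$ has an $\eta$-net of size at most $(1+2R/\eta)^N$. Approximate $y_1$ by a point $x_1$ of such a net with $R=1$. Successively approximate $y_i$ by $x_i$, taking $x_i-x_{i'}$ from such a net with $R=r_i/k+\eta$. The spans of the possible tuples $(x_i)$ form a deterministic family of subspaces $F$ of dimension at most $m$. Its size is at most
$$\Big[(1+2k/\theta)\prod_{i\ge2}(3+2r_i/\theta)\Big]^N.\tag{4}$$
Every costly tuple lies within distance $\eta$ of one of these subspaces.

Fix $F$. For a costly tuple within distance $\eta$ of $F$, write $y_i=u_i+v_i$ with $u_i\in F$ and $v_i\perp F$. Then $|v_i|\le\eta$ and $|u_i|\ge\sqrt{1-\eta^2}$. The definition, applied to $z_i=u_i/|u_i|$, gives
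$$\Pr\Big(\max_i|g\cdot u_i|>k+\delta\Big)\ge wP(k').\tag{5}$$
Among the tuples $(u_i)$ that arise in this way, choose an $\omega$-net for the distance $\max_i|u_i-\bar u_i|$. Its size is bounded independently of $N$, since $\dim F\le m$. Fix a member $(\bar u_i)$, and a constant $R$ with $\delta'=\delta-R\omega>0$.

*Flag* the constraint $\mu$ if the projection of $g_\mu$ on $F$ has norm at most $R$ and $|g_\mu\cdot\bar u_i|>k+\delta$ for some $i$. Assign it to the least such $i$, and let $\varepsilon_\mu$ be the sign of $g_\mu\cdot\bar u_i$. Let $n_i$ be the number of constraints assigned to $i$. By (5), the constraints are flagged independently, each with probability at least $b'=wP(k')-\Pr(\chi^2_m>R^2)$.

Let $\zeta_i$ be the projection on $F^\perp$ of $n_i^{-1/2}\sum_\mu\varepsilon_\mu g_\mu$, the sum being over constraints assigned to $i$. Put $\zeta_i=0$ if $n_i=0$. The assignments and signs depend only on the projections of the $g_\mu$ on $F$. Given these projections, the $\zeta_i$ with $n_i>0$ are therefore independent standard Gaussians in $F^\perp$.

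Suppose that $V$ contains one of our tuples with $|u_i-\bar u_i|\le\omega$ for all $i$. Every $\mu$ assigned to $i$ then satisfies $\varepsilon_\mu g_\mu\cdot v_i\le-\delta'$. Summing over $\mu$ and using $|v_i|\le\eta$ gives
$$|\zeta_i|^2\ge n_i\delta'^2/\eta^2\qquad\text{for all }i.$$
Conditionally, $\mathbb Ee^{|\zeta_i|^2/4}\le2^{N/2}$. By Markov's inequality, this event has probability at most
$$2^{mN/2}\,\mathbb E\exp\Big(-\frac{\delta'^2}{4\eta^2}\sum_in_i\Big)\le2^{mN/2}\exp\Big[-pb'\big(1-e^{-\delta'^2/4\eta^2}\big)\Big].$$
Choose $R$ large and then $\omega$ small, both independent of $N$. By (3) and (4), the union bound over $F$ and $(\bar u_i)$ is exponentially small in $N$. ∎

***3. The end of percolation:*** In (3), the first point contributes about $\ln k$, while every further point contributes only the logarithm of its scaled distance from its parent. We show that a long path contains many well separated points for which this logarithm is bounded on average.

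*a) Cantor sets inside a path:* Fix an integer $n\ge1$, a spacing $\tau>3\theta$ and gaps $s_1,s_2,\ldots>3\theta$. Put
$$\ell_0=(n-1)\tau,\qquad\ell_j=2\ell_{j-1}+s_j .$$
A configuration of level $0$, or *block*, consists of points $y_0,\dots,y_{n-1}$ with $k\,d(y_0,y_i)=i\tau$. Its root is $y_0$.

A configuration of level $j$ is the union of two configurations of level $j-1$. Their roots must be at distance $(\ell_{j-1}+s_j)/k$, and every point of one must be at distance at least $s_j/k$ from every point of the other. The first root is the root of the union. By induction, all points are within $\ell_j/k$ of the root.

**Lemma 3.** A path on the sphere whose ends are at distance at least $\ell_j/k$ contains a configuration of level $j$ rooted at its starting point.

*Proof.* Let $\gamma$ be the path and $u(t)=k\,d(\gamma(0),\gamma(t))$. The case $j=0$ is the intermediate value theorem. For $j\ge1$, take the initial piece of $\gamma$ up to the first time that $u=\ell_{j-1}$, and the final piece from the last time that $u=\ell_{j-1}+s_j$. By the triangle inequality, the pieces are at least $s_j/k$ apart, and the ends of each are at least $\ell_{j-1}/k$ apart. Apply the induction hypothesis to both. ∎

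*b) The cost of a Cantor set:* Define
$$w_0=1+(n-1)\operatorname{erf}\Big(\frac{\tau-3\theta}{\sqrt8}\Big)-n^2\sum_{j\ge1}2^{j-2}e^{-(s_j-3\theta)^2/8},\tag{6}$$
$$B=(n-1)\ln\Big(3+\frac{2\ell_0}\theta\Big)+\sum_{j\ge1}2^{-j}\ln\Big(3+\frac{2(\ell_{j-1}+s_j)}\theta\Big)+\frac n2\ln2 .$$
Both series converge for the gaps used below.

**Lemma 4.** Suppose that $m=n2^L\le k$ and $\ell_L\le k/2$. Move each point of a configuration of level $L$ by an angle of at most $\arcsin\eta$. The resulting set $T$ satisfies
$$b_{k'}(T)\ge2^L(w_0-o(1))P(k')$$
as $k\to\infty$, uniformly in $L$, $N$ and the configuration.

*Proof.* For large $k$, the moves change each distance by at most $3\theta/k$. Let $E_z$ be the event $g\cdot z>k'$.

Within a block, $d(z_i,z_j)\ge|i-j|\varphi$ with $\varphi=(\tau-3\theta)/k$. By Slepian's inequality [15], lowering the correlations of standard normal variables raises the probability that one of them exceeds $k'$. So the union of the $E_z$ over a block is at least as likely as it is for $n$ points spaced by $\varphi$ on a great circle. In polar coordinates, the latter probability is
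$$H(k')+\frac{n-1}{2\pi}\int_{-\varphi/2}^{\varphi/2}e^{-k'^2/(2\cos^2t)}\,dt.\tag{7}$$
The substitution $t=v/k$ shows that (7) equals
$$H(k')\Big[1+(n-1)\operatorname{erf}\Big(\frac{\tau-3\theta}{\sqrt8}\Big)+o(1)\Big].$$

For two points at angle $t<\pi$, the event $E_z\cap E_{z'}$ implies $g\cdot(z+z')>2k'$. Since $H(u)e^{u^2/2}$ is decreasing,
$$\Pr(E_z\cap E_{z'})\le H\big(k'/\cos(t/2)\big)\le H(k')\,e^{-k^2t^2/8}.$$
Exactly $2^Ln^22^{j-2}$ pairs of points lie in opposite halves of a configuration of level $j$, and they have $kt\ge s_j-3\theta$. Bonferroni's inequality for the $2^L$ blocks now gives
$$\Pr\Big(\bigcup_{z\in T}E_z\Big)\ge2^L(w_0-o(1))H(k').$$

The union of the events $E_{-z}$ has the same probability. All angles in $T$ are below $\pi/2$, so the two unions intersect with probability at most $m^2H(\sqrt2k')=o(H(k'))$. ∎

To apply Lemma 2, join each point to the root of its block, and join the two roots at every union. There are $2^{L-j}$ unions at level $j$, so the right side of (3) is at most $\ln(1+2k/\theta)+2^LB$. Lemmas 2–4 give the following criterion. *If $n2^L\le k$, $\ell_L\le k/2$ and*
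$$2^L\big[(\kappa w_0-o(1))A-B\big]>\ln(1+2k/\theta),\tag{8}$$
*then w.h.p. no cluster has diameter at least $\ell_L/k$.* When $\ell_L=0$, the conclusion is that $V=\emptyset$.

*c) A bounded load suffices:* Take $n=1$, $\theta=1/20$, $\beta=1/5$ and $s_j=2j+3$. The spacing plays no role. We have
$$\kappa=e^{-0.20125}(1-e^{-4})>0.8 .$$
The first two terms of the series in (6) are below $0.0265$ and $0.0029$, and the others sum to less than $0.0002$. Thus $w_0>0.97$.

The recursion gives $\ell_j=7\cdot2^j-2j-7$ and $\ell_{j-1}+s_j=7\cdot2^{j-1}-2$. Hence
$$B\le\sum_{j\ge1}2^{-j}\ln(280\cdot2^{j-1})+\tfrac12\ln2=\ln560+\tfrac12\ln2<6.68 .$$
For $A\ge9$ and large $k$, the bracket in (8) exceeds $9\times0.776-6.68>0.3$. Choose $L$ with $4\ln k\le2^L<8\ln k$. Then the criterion holds for large $k$, and $\ell_L<56\ln k$. This proves Theorem 1(c).

*d) The upper bound in the shrinking law:* We now make the gaps negligible compared with the blocks. Suppose first that $A\le(1+\epsilon)\ln k$, and define $\ell\ge0$ by
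$$A(1+\ell/\sqrt{2\pi})=(1+\epsilon)\ln k.$$
Choose the following constants in order, depending only on $\epsilon$.

- Take $\gamma\in(0,1)$ with $(1-\gamma)^4(1+\epsilon)>1$.
- Take $0<\tau\le\gamma$ with $\operatorname{erf}(\tau/\sqrt8)>(1-\gamma)\tau/\sqrt{2\pi}$.
- Take $\beta$ small and $\theta=\beta^2$, so that $\kappa>1-\gamma$ and $\operatorname{erf}((\tau-3\theta)/\sqrt8)\ge(1-\gamma)\tau/\sqrt{2\pi}$.
- Take $s_j=j\sqrt\Lambda$, with $\Lambda$ so large that $2\sqrt\Lambda+\tau\le\gamma\Lambda$ and the subtracted term in (6) is at most $\gamma$ for every $n\le1+2\Lambda/\tau$.

For these $n$,
$$w_0\ge(1-\gamma)(1+\ell_0/\sqrt{2\pi}),\qquad\ell_L\le2^L(\ell_0+2\sqrt\Lambda).$$

If $\ell<2\Lambda$, let $L=0$ and let $\ell_0$ be the largest multiple of $\tau$ not exceeding $\ell$. Otherwise choose $L$ with $\Lambda\le2^{-L}\ell<2\Lambda$, and let $\ell_0$ be the largest multiple of $\tau$ not exceeding $2^{-L}\ell-2\sqrt\Lambda$. In both cases
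$$\ell_L\le\ell,\qquad2^Lw_0\ge(1-\gamma)^2(1+\ell/\sqrt{2\pi}).$$

Only finitely many values of $n$ occur, so $B$ is bounded and the error term in (8) is uniform. For sufficiently large $A_0\ge1$ and $k_0$, the bracket in (8) is therefore at least $(1-\gamma)^2w_0A$. The left side of (8) is then at least $(1-\gamma)^4(1+\epsilon)\ln k$, which exceeds the right side. Also, $n2^L$ and $\ell_L$ are $O(\ln k)$.

Hence w.h.p. no cluster has diameter at least $\ell/k$. At $A=(1+\epsilon)\ln k$ this says that $V=\emptyset$, and the same follows for all larger loads. This proves Theorem 2(a).

***4. Allowed configurations:*** For the matching lower bounds we rotate a given set into the version space. As in the symmetric binary perceptron [16], inversion symmetry makes the unweighted second moment effective. Combining a weak second moment bound with concentration is due to Frieze [17]. Repairing an approximate solution is a known device for perceptrons [18], and we do it here by convex separation.

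**Lemma 5.** For every $\epsilon\in(0,1)$ there is $b_0>0$ with the following property. Let $T$ be a fixed nonempty compact set of unit vectors in $\mathbb R^r$, and suppose that
$$b=b_k(T)\le b_0,\qquad\alpha b\le\tfrac12(1-\epsilon)\ln\ln(1/b).$$
Then for every $\delta>0$, w.h.p. there is a linear isometry $O:\mathbb R^r\to\mathbb R^N$ such that each point of $OT$ is within Euclidean distance $\delta$ of some $y$ with $\|Gy\|_\infty\le k+\delta$.

*Proof.* Let $Y$ be the Haar measure of the isometries with $OT\subset V$, so that $\mathbb EY=(1-b)^p$. Let $u$ be the indicator of $\{g\in\mathbb R^r:\max_{t\in T}|g\cdot t|>k\}$, and let $u_j$ be its component of Hermite degree $j$. Since $u$ is even, $u_1=0$. Put
$$C(\rho)=\sum_{j\ge2}\rho^j\|u_j\|_2^2,\qquad\psi(\rho)=\frac{\alpha C(\rho)}{(1-b)^2}.$$
These functions are continuous and nondecreasing on $[0,1]$.

For two isometries $O,O'$, let $\rho$ be the operator norm of $O^TO'$. Expand $u$ in Hermite polynomials in the left and right singular bases of $O^TO'$. The Cauchy–Schwarz inequality in each degree shows that $u(O^Tg)$ and $u(O'^Tg)$ have covariance at most $C(\rho)$. Therefore
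$$\mathbb EY^2/(\mathbb EY)^2\le\mathbb E_{O,O'}\,e^{N\psi(\rho)}.\tag{9}$$

We claim that, if $b_0$ is small enough,
$$\psi(\rho)\le-\tfrac12\ln(1-\rho^2)\qquad(0\le\rho<1).\tag{10}$$
Gaussian hypercontractivity [19] gives $b^2+C(\rho)\le\|u\|_{1+\rho}^2=b^{2/(1+\rho)}$. Put $l=\ln(1/b)$ and $\rho_1=1-l^{-1+\epsilon/4}$. For small $b_0$, the number $\bar a=\alpha b/(1-b)^2$ is at most $\frac12(1-\epsilon/2)\ln l$, and the following three estimates hold.

- For $\rho\le1/2$, we have $C(\rho)\le4\rho^2C(1/2)$, so $\psi(\rho)\le4\bar ab^{1/3}\rho^2\le\rho^2/2$.
- For $1/2\le\rho\le\rho_1$, we have $\psi(\rho)\le\bar a\exp(-l^{\epsilon/4}/2)\le1/8\le\rho^2/2$.
- For $\rho\ge\rho_1$, we have $\psi(\rho)\le\bar a\le\frac12(1-\epsilon/4)\ln l-\frac12\ln2\le-\frac12\ln(1-\rho^2)$.

Since $\rho^2/2\le-\frac12\ln(1-\rho^2)$, this proves (10).

A finite net on the unit sphere of $\mathbb R^r$ and the usual bound for a spherical cap give, for every $\omega>0$,
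$$\Pr(\rho\ge s)\le c_{r,\omega}\big(1-(s-\omega)_+^2\big)^{(N-1)/2}.$$
Split $[0,1]$ into intervals $[s,s+\omega]$. By (10), each contributes at most a constant times $\exp\{N[\psi(s+\omega)-\psi((s-\omega)_+)]\}$ to (9). Since $\psi$ is uniformly continuous and $\omega$ is arbitrary, (9) is $e^{o(N)}$. Hence $\Pr(Y>0)\ge e^{-o(N)}$.

The function
$$\Psi(G)=\min_O\max_{t\in T}\operatorname{dist}(GOt,Q)$$
is 1-Lipschitz in the entries of $G$, and it vanishes when $Y>0$. Gaussian concentration gives $\Pr(\Psi=0)\le\exp[-(\mathbb E\Psi)^2/2]$. Thus $\mathbb E\Psi=o(\sqrt N)$, and for every $\omega>0$ we have $\Psi\le\omega\sqrt N$ w.h.p.

It remains to repair these small violations. There is $c>0$ such that w.h.p.
$$|G^T\lambda|\ge\sqrt N/2\quad\text{for all unit }\lambda\text{ with }\|\lambda\|_1\le c\sqrt N.\tag{11}$$
Indeed, by Gordon's inequality [11], the expected minimum of $|G^T\lambda|$ over these $\lambda$ is at least $\sqrt{N-1}-\mathbb E\max_\lambda g\cdot\lambda$. Truncating the entries of $g$ at a level $s$ gives
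$$\mathbb E\max_\lambda g\cdot\lambda\le\sqrt N\Big[sc+\big(\alpha\mathbb E(|Z|-s)_+^2\big)^{1/2}\Big].$$
This is at most $\sqrt N/4$ if $s$ is large and then $c$ is small. Gaussian concentration yields (11).

Take $\omega=\min(c\delta,\delta/2)$, and let $x$ be any point with $\operatorname{dist}(Gx,Q)\le\omega\sqrt N$. Suppose that no $y$ with $|y-x|\le2\omega$ satisfies $\|Gy\|_\infty\le k+\delta$. Separating two compact convex sets, we find a unit vector $\lambda$ with
$$(k+\delta)\|\lambda\|_1<\lambda\cdot Gx-2\omega|G^T\lambda|.$$
Since $\lambda\cdot Gx\le k\|\lambda\|_1+\omega\sqrt N$, this gives
$$\delta\|\lambda\|_1+2\omega|G^T\lambda|<\omega\sqrt N .$$
Then $\|\lambda\|_1<c\sqrt N$ and $|G^T\lambda|<\sqrt N/2$, contrary to (11). Applying this to every $x\in OT$, for an isometry $O$ attaining $\Psi$, completes the proof. ∎

We apply Lemma 5 at the tolerance $k_1=k-k^{-2}$, for which $P(k_1)/P(k)\to1$.

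*a) The lower bound in the shrinking law:* Let $1\le A\le(1-\epsilon)\ln k$, and define $\ell>0$ by
$$A(1+\ell/\sqrt{2\pi})=(1-\epsilon/2)\ln k .$$
Let $T$ be a great circle arc of angle $\ell/k$, and $b=b_{k_1}(T)$. The polar calculation in (7) gives
$$P\le b\le P(k_1)+\frac{\ell}{\pi k}e^{-k_1^2/2}=(1+o(1))\,P\,(1+\ell/\sqrt{2\pi}).$$
Since $\ell=O(\ln k)$, we have $\frac12\ln\ln(1/b)=\ln k+O(1)$. So Lemma 5 applies for large $k$, with $\epsilon/4$ in place of $\epsilon$.

Subdivide $OT$ with mesh at most $\delta$, and join the repaired points by segments. Every point $y$ of this polygon has $|y|\ge1-2\delta$ and $\|Gy\|_\infty\le k_1+\delta$. For small $\delta$ we have $(k_1+\delta)/(1-2\delta)\le k$, so the normalized polygon lies in $V$. Its ends are at angle at least $\ell/k-2\arcsin\delta$. Taking $\delta$ small enough, depending on $k$ and $\epsilon$, proves Theorem 2(b).

*b) Finite shapes:* We need a limit of Hüsler and Reiss [20]. If unit vectors $z_x$, $x\in X$, satisfy $k\,d(z_x,z_{x'})\to|x-x'|$ as $k\to\infty$, then
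$$b_k(\{z_x\})/P(k)\to W(X).\tag{12}$$

We recall the derivation. A shift of the Gaussian measure shows that $W$ is translation invariant, so assume $0\in X$. Write $z_x=(1-|v_x|^2/k^2)^{1/2}z_0+v_x/k$ with $v_x\perp z_0$. The Gram matrix of the $v_x$ tends to that of $X$. Given the values $\zeta_x=g\cdot v_x$, the probability that some $g\cdot z_x$ exceeds $k$ is
$$H\Big(\min_x\frac{k-\zeta_x/k}{\sqrt{1-|v_x|^2/k^2}}\Big).$$
Its ratio to $H(k)$ tends to $\max_xe^{\zeta_x-|x|^2/2}$ locally uniformly, and is bounded by a constant times $e^{2\max_x|\zeta_x|}$. We may therefore take expectations. The negative tail doubles the result, as in Lemma 4, and (12) follows.

Suppose that $aW(X)<1$. Apply Lemma 5 at tolerance $k_1$ to the points $\big((1-|x|^2/k^2)^{1/2},\,x/k\big)\in\mathbb R^{r+1}$. By (12), $\alpha b=(aW(X)+o(1))\ln k$, so its hypothesis holds for large $k$. For small $\delta$, the normalized repaired points form an $\epsilon$-copy of $X$ in $V$.

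Suppose instead that $aW(X)>1$, and choose $w<W(X)$ with $aw>1$. Since (12) holds along every sequence, there is $\epsilon>0$ such that, for large $k'$, all unit vectors with $\big|k'd(z_x,z_{x'})-|x-x'|\big|\le3\epsilon$ satisfy $b_{k'}(\{z_x\})\ge wP(k')$.

Choose $\beta$ and $\theta=\beta^2$ with $3\theta\le\epsilon$ and $\kappa aw>1$. For large $k$, every $\epsilon$-copy is then costly, with all parents equal to $1$ and $r_i=\operatorname{diam}X+\epsilon$. The left side of (3) is $(\kappa aw+o(1))\ln k$, and the right side is $\ln k+O(1)$. Lemma 2 completes the proof of Theorem 3.

These results restrict how an NR filter can be retuned while the noise is kept within tolerance. If two solutions are at angle at most $s/k$, the geodesic between them meets the tolerance $k/\cos(s/2k)$. For fixed $s$, the load at that tolerance is $(e^{-s^2/8}+o(1))A$. By Theorem 1(c), when $k$ is large and $A\ge10\,e^{s^2/8}$, w.h.p. no sequence of solutions with steps at most $s/k$ moves farther than $56\ln k/k$ from its starting point. This holds for every starting solution and any number of steps, although solutions continue to exist up to a load asymptotic to $\ln k$.

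We have not determined whether $\alpha_{\rm perc}P$ converges as $k\to\infty$, or whether $\alpha_{\rm perc}$ coincides with the algorithmic threshold of Ref. [5]. Nor do our bounds decide whether $\alpha_{\rm perc}=\alpha_c$ holds exactly for small $k$.

---

[1] E. Abbe, S. Li and A. Sly, *Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster*, Proc. STOC (2022).

[2] J. van Mourik, K. Y. M. Wong and D. Bollé, *Phase transition in a noise reduction model: shrinking or percolation?*, arXiv preprint (April 1998).

[3] A. Montanari, Y. Zhong and K. Zhou, *Tractability from overparametrization: the example of the negative perceptron*, arXiv:2110.15824.

[4] OpenAI, *The free energy of the spherical random perceptron*, preprint, github.com/openai/math (2026).

[5] B. Huang, M. Sellke and N. Sun, *Algorithmic threshold for high-dimensional projection pursuit I: general theory*, arXiv:2608.29416.

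[6] B. L. Annesi *et al.*, *The star-shaped space of solutions of the spherical negative perceptron*, arXiv:2305.10623.

[7] J. Kent-Dobias, *On the topology of solutions to random continuous constraint satisfaction problems*, arXiv:2409.12781.

[8] R. A. Vitale, *Ann. Probab.* **24**, 2172 (1996).

[9] M. Mézard, T. Mora and R. Zecchina, *Phys. Rev. Lett.* **94**, 197205 (2005); D. Achlioptas and F. Ricci-Tersenghi, Proc. STOC (2006).

[10] B. Huang and M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, arXiv:2110.07847.

[11] Y. Gordon, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1317**, 84 (1988).

[12] C. Thrampoulidis, S. Oymak and B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, Proc. COLT (2015).

[13] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. (Springer, 2010).

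[14] M. Stojnic, *Another look at the Gardner problem*, arXiv preprint (2013); *Negative spherical perceptron*, arXiv:1306.3980.

[15] D. Slepian, *Bell Syst. Tech. J.* **41**, 463 (1962).

[16] B. Aubin, W. Perkins and L. Zdeborová, *Storage capacity in symmetric binary perceptrons*, arXiv:1901.00314.

[17] A. M. Frieze, *Discrete Math.* **81**, 171 (1990).

[18] J. Ding and N. Sun, *Capacity lower bound for the Ising perceptron*, Proc. STOC (2019).

[19] E. Nelson, *J. Funct. Anal.* **12**, 211 (1973).

[20] J. Hüsler and R.-D. Reiss, *Statist. Probab. Lett.* **7**, 283 (1989).
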